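# An Elementary Proof of Consistency and Rates for Clustering with DBSCAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sriperumbudur and Steinwart (2012) established consistency and learning rates for a variant of DBSCAN that chooses its density level from the data. We derive both results from one finite-sample inequality, whose only probabilistic ingredient is Bernstein's inequality for finitely many balls. The proof needs neither empirical process theory nor a VC assumption. It also corrects the numerical constant in the rate.

## 1 Introduction

DBSCAN (Ester et al., 1996) keeps the samples that have many neighbors within distance $\delta$ and groups them by proximity. It thereby estimates the connected components of a level set $\{h\ge\rho\}$ of the density $h$, which are the clusters of Hartigan (1975). Building on Steinwart (2011), Sriperumbudur and Steinwart (2012), henceforth SS, let the data choose $\rho$. Their algorithm raises the level in steps of size $s=\varepsilon+\eta$, ignores short-lived components, and stops at the first split. Here $\varepsilon$ accounts for the stochastic error of a density estimate and $\eta$ for its bias. Their main results, Theorems 4.1 and 4.2, give consistency and rates for the returned clusters. Our goal is a short, self-contained proof of these results for the same algorithm.

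The proof in SS starts from a sharp uniform deviation bound for kernel density estimators, which belongs to the empirical process theory of VC classes; compare Giné and Guillou (2002). It then tracks components through a system of maps between nested sets, and ends with a limiting argument over several levels. Steinwart (2015) and Steinwart et al. (2023) develop this approach for related algorithms and discontinuous densities, under a thickness assumption on the level sets. Jiang (2017) analyzes DBSCAN at a prescribed level, and Wang et al. (2019) use it to estimate the cluster tree, again through uniform bounds for kernel density estimators.

The obvious way to avoid the sharp bound is a union bound over a net. Nets have been used in density clustering before, see Balakrishnan et al. (2013) and Jiang (2017). At accuracy $\varepsilon$, however, a net costs a term $\log(1/\varepsilon)$, which the consistency hypothesis $n\delta^d\varepsilon^2/|\log\delta|\to\infty$ of SS does not control. Our main observation is that accuracy $\varepsilon$ is never needed: *accuracy $s/4$ is enough*. Since $\eta$ is automatically at least a constant times $\delta$, one net of mesh about $\delta^2$ then suffices. Two facts about averages make the coarser accuracy work. A ball on which $h$ has a large mean contains a point where $h$ is large, and this rules out spurious components. If $h$ also varies little on the ball, then a large part of the ball lies inside the clusters, and this bounds the error.

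Our second simplification is to follow two fixed points, one in each cluster, instead of maps between components. The algorithm stops exactly when these points become disconnected. This viewpoint is that of the merge height of Eldridge et al. (2015). From SS we retain the level set inclusions of their Lemma 3.2, which we reprove. We also retain the idea, due to Steinwart (2011), that a long-lived component must meet a true level set. Kpotufe and von Luxburg (2011) use a related pruning argument.

Two points in the statements of SS need attention. First, $h$ must be continuous across the boundary of its domain. The proof of their Lemma 3.2 uses this tacitly, and Example 4.5 shows that consistency fails otherwise. Second, their rate carries the factor $6\cdot2^\theta$, where $\theta$ is a flatness exponent. We obtain this factor for all $\theta<\log_3 6$ and show in Example 4.4 that it is false for all $\theta>\log_3 6$. For every $\theta$ we prove the same rate with a factor arbitrarily close to $6^\theta$. We do not decide whether the printed factor is valid at the single value $\theta=\log_3 6$.

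Section 2 fixes the setting, and Section 3 determines what the algorithm returns. Section 4 deduces consistency and rates. It closes with the two examples, on which the proofs do not depend.

## 2 Preliminaries: Level sets, clusters, and markers

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, with closed balls $B(x,r)$. Let $\mu$ be Lebesgue measure, scaled so that $\mu(B(x,r))=r^d$. The data $D=(x_1,\dots,x_n)$ are drawn independently from a distribution $P$ on a compact set $X\subset B(0,R)$, and $P_D$ is their empirical measure. We assume that $P$ has a $\mu$-density $h$ that is continuous on $\mathbb R^d$ and vanishes outside $X$. Sets such as $\{h\ge\rho\}$ are understood as subsets of $X$. We write $H:=\max h$ and

$$\omega(r):=\sup\{|h(x)-h(x')| : \|x-x'\|\le r\}.$$

This supremum is the same over $X$ as over $\mathbb R^d$, because a segment leaving $X$ meets $\partial X$, where $h=0$. SS impose a condition, written $\delta<\delta_\eta$, under which $|h(x)-h(x')|<\eta$ for all $x,x'\in X$ with $\|x-x'\|\le2\delta$. We only use its consequence $\omega(2\delta)\le\eta$.

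**Level sets.** For $\rho\ge0$, let $M_\rho$ be the support of the restriction of $\mu$ to $\{h\ge\rho\}$. These sets decrease in $\rho$. Since $\{h>\rho\}$ is open and $\{h\ge\rho\}$ is closed,

$$\{h>\rho\}\subset M_\rho\subset\{h\ge\rho\}. \tag{1}$$

**Clusters.** Throughout, $P$ satisfies the following assumption of SS. By a component we always mean a connected component.

**Definition 2.1.** *$P$ can be topologically clustered between $\rho^*\ge0$ and $\rho^{**}>\rho^*$ if each $\rho\in[0,\rho^{**}]$ satisfies one of the following:*

- *$M_\rho$ has one component, and $\rho\le\rho^*$;*
- *$M_\rho$ has two components, each containing exactly one component of $M_{\rho^{**}}$, and $\rho\ge\rho^*$.*

**Markers.** Fix points $p_1,p_2$, one in each component of $M_{\rho^{**}}$. For $\rho\in[0,\rho^{**}]$, let $A_i(\rho)$ be the component of $M_\rho$ containing $p_i$. The *clusters* of $P$ are

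$$A_i^*:=\bigcup_{\rho\in(\rho^*,\rho^{**}]}A_i(\rho),\qquad i=1,2.$$

Definition 2.1 and (1) immediately give:

- $(a_1)$ $M_\rho=A_1(\rho)\cup A_2(\rho)$, and $A_i(\rho)$ decreases in $\rho$.
- $(a_2)$ $A_1(\rho)$ and $A_2(\rho)$ are equal for $\rho<\rho^*$ and disjoint for $\rho>\rho^*$.
- $(a_3)$ $A_1^*$ and $A_2^*$ are disjoint, and their union is $\{h>\rho^*\}$.

**Concentration.** The one external result we use is Bernstein's inequality (Boucheron et al., 2013, Chapter 2): for a fixed Borel set $B$ and $u>0$,

$$P^n\big(|P_D(B)-P(B)|\ge u\big)\le2\exp\Big(-\frac{nu^2}{2P(B)+2u/3}\Big). \tag{2}$$

## 3 The Clustering Algorithm

In this section we state the algorithm of SS and identify its output. For $\delta>0$, put

$$\hat h(x):=\delta^{-d}P_D(B(x,\delta)),\qquad \bar h(x):=\delta^{-d}P(B(x,\delta)).$$

Thus $\bar h(x)$ is the mean of $h$ over $B(x,\delta)$. The level sets are estimated by the decreasing family

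$$L_\rho:=X\cap\bigcup_{j:\ \hat h(x_j)\ge\rho}B(x_j,\delta).$$

Given a step size $s>0$, we say that a component of $L_\rho$ *survives* if it meets $L_{\rho+2s}$. The algorithm of SS depends on $\varepsilon$ and $\eta$ only through $s=\varepsilon+\eta$, and reads as follows.

> **Algorithm 1**
>
> **Require:** A width $\delta>0$, a step size $s>0$, and data $D$.
>
> 1. Let $\rho_D$ be the first level $\rho\in\{0,s,2s,\dots\}$ at which the number of surviving components of $L_\rho$ is not one.
> 2. Return $\rho_D$ and the surviving components of $L_{\rho_D+2s}$.

We first control $\hat h-\bar h$, but only to an accuracy comparable to a bound on the bias. For this the classical bracketing argument suffices; compare van der Vaart and Wellner (1996, Section 2.4).

**Lemma 3.1.** *There is a $C\ge1$, depending only on $d$, $R$, and $H$, such that for all $n\ge1$, $\delta\in(0,1]$, and $\sigma\in[\omega(2\delta),H]$, we have $|\hat h-\bar h|<\sigma/4$ on $X$ with probability at least*

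$$1-C\delta^{-2d}\exp(-n\delta^d\sigma^2/C). \tag{3}$$

*Proof.* Starting at a maximizer of $h$, we can leave $X$ in at most $(R+1)/\delta$ steps of length $2\delta$. Each step changes $h$ by at most $\sigma$, so $\sigma/H\ge\delta/(R+1)$.

Put $\gamma:=\sigma/(2^{d+3}H)<1$, and let $Z$ be a maximal $\gamma\delta$-separated subset of $X$. Comparing volumes gives

$$|Z|\le\big(1+2R/(\gamma\delta)\big)^d\le C_1\delta^{-2d},$$

where $C_1$ depends only on $d$ and $R$. For $z\in Z$, the balls $B_z^\pm:=B(z,(1\pm\gamma)\delta)$ satisfy $P(B_z^\pm)\le2^dH\delta^d$ and

$$P(B_z^+\setminus B_z^-)\le H\delta^d\big((1+\gamma)^d-(1-\gamma)^d\big)\le2^d\gamma H\delta^d=\sigma\delta^d/8=:u.$$

By (2), all these balls satisfy $|P_D(B_z^\pm)-P(B_z^\pm)|<u$, except with probability at most $4|Z|\exp(-n\delta^d\sigma^2/(2^{d+8}H))$. For each $x\in X$ there is a $z\in Z$ with $B_z^-\subset B(x,\delta)\subset B_z^+$. Hence, outside the exceptional event, $|P_D(B(x,\delta))-P(B(x,\delta))|<2u=\sigma\delta^d/4$. □

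The rest of this section is deterministic. The next lemma is essentially Lemma 3.2 of SS.

**Lemma 3.2.** *Suppose that $\omega(2\delta)\le\sigma$ and that $|\hat h-\bar h|<t$ on $X$. Put $w:=t+\sigma$. Then, for all $\rho\ge0$,*

$$\{h\ge\rho+w\}\subset L_\rho\subset\{h>\rho-w\}.$$

*Proof.* If $x,y\in X$ and $\|x-y\|\le\delta$, then $B(y,\delta)\subset B(x,2\delta)$, so $|\hat h(y)-h(x)|<w$. This gives the second inclusion. Now let $h(x)\ge\rho+w$. Taking $y=x$ shows $\hat h(x)>0$, so $B(x,\delta)$ contains a sample $x_j$. Taking $y=x_j$ shows $\hat h(x_j)>\rho$, so $x\in L_\rho$. □

We can now describe the output. The essential feature of the following theorem is that the uncertainty $w$ may exceed the step size $s$. The special case $(t,\sigma)=(\varepsilon,\eta)$, where $w=s$, contains the estimate of $\rho^*$ in Theorem 3.4 of SS.

**Theorem 3.3.** *In the situation of Lemma 3.2, suppose that $\sigma\le s\le(\rho^{**}-\rho^*)/8$ and $t+w\le2s$. Then:*

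*i) $\rho^*-w\le\rho_D\le\rho^*+w+s$.*

*ii) Algorithm 1 returns exactly two sets $B_1(D)$ and $B_2(D)$, and they can be numbered so that $A_i(\rho^*+3s+2w)\subset B_i(D)$.*

*iii) If $w<s$, then also $B_i(D)\subset A_i^*$.*

*Proof.* Consider a level $\rho\in[0,\rho^*+3s+w]$. Since $2w=(t+w)+\sigma\le3s$, we have $\rho+2s+w\le\rho^{**}$. By (1) and Lemma 3.2, both markers therefore lie in $L_{\rho+2s}$. So the component $V_i(\rho)$ of $L_\rho$ containing $p_i$ survives. The same inclusions and connectedness give

$$A_i(\rho+w)\subset V_i(\rho),\qquad\text{and}\qquad V_i(\rho)\subset A_i(\rho-w)\subset A_i^*\ \text{ if }\rho>\rho^*+w. \tag{4}$$

We claim that no other component survives. Any $x\in L_{\rho+2s}$ lies in a ball $B=B(x_j,\delta)$ with $\hat h(x_j)\ge\rho+2s$. The mean of $h$ over $B$ exceeds $\rho+2s-t\ge\rho+w$, so $h(y)>\rho+w$ for some $y\in B$. By (1), $(a_1)$, and (4), this $y$ lies in some $V_i(\rho)$. Moreover, $h\ge h(y)-\sigma>0$ on $B$, so $B\subset X$. Thus $B$ is a connected subset of $L_\rho$ meeting $V_i(\rho)$, and hence $x\in V_i(\rho)$. This proves the claim.

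At the levels considered, the stopping condition is therefore simply $V_1(\rho)\ne V_2(\rho)$. By (4) and $(a_2)$, it fails for $\rho<\rho^*-w$ and holds for $\rho>\rho^*+w$. This proves *i)*.

In particular, $\rho_D+2s$ is among the levels considered. The markers are disconnected in $L_{\rho_D}$, hence also in its subset $L_{\rho_D+2s}$. So the algorithm returns the two distinct components $B_i(D):=V_i(\rho_D+2s)$. Now *ii)* follows from (4) and $\rho_D+2s+w\le\rho^*+3s+2w$. If $w<s$, then $\rho_D+2s>\rho^*+w$, and (4) gives *iii)*. □

## 4 Consistency and Rates

We now bound the error

$$\operatorname{err}(D):=\mu(B_1(D)\triangle A_1^*)+\mu(B_2(D)\triangle A_2^*).$$

Here the returned sets are numbered so as to minimize the sum, and $\operatorname{err}(D):=\infty$ if there are not exactly two of them. Both main results follow from one inequality.

**Theorem 4.1.** *Let $\delta\in(0,1]$ and $\omega(2\delta)\le\sigma\le s\le(\rho^{**}-\rho^*)/8$, and put*

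$$S:=\{\rho^*<h\le\rho^*+3s+3\sigma\}.$$

*With probability at least (3), Algorithm 1 satisfies $\operatorname{err}(D)\le2^{d+2}\mu(S)$. If $\sigma\le s/2$, the factor $2^{d+2}$ can be replaced by $1$.*

The set $S$ lies strictly above the level $\rho^*$. This matters for consistency, since $\{h=\rho^*\}$ may have positive measure.

*Proof.* Since $\sigma\le\rho^{**}\le H$, Lemma 3.1 applies. On its event, Theorem 3.3 holds with $t=\sigma/4$ and $w=5\sigma/4$.

A point with $h(x)>\rho^*+3s+3\sigma$ lies in $A_i(\rho^*+3s+2w)\subset A_i^*\cap B_i(D)$ for some $i$. The two clusters are disjoint, and so are the two returned sets, so such a point lies in neither symmetric difference. If $\sigma\le s/2$, then $B_i(D)\subset A_i^*$ by *iii)*. The two symmetric differences are then disjoint subsets of $S$, which proves the second assertion.

In general, we obtain

$$\operatorname{err}(D)\le2\mu(S)+\mu(E),\qquad E:=(B_1(D)\cup B_2(D))\cap\{h\le\rho^*\}.$$

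Each $x\in E\subset L_{\rho_D+2s}$ lies in a ball $B$ of radius $\delta$ over which the mean of $h$ exceeds

$$\rho_D+2s-t\ \ge\ \rho^*+2s-w-t\ \ge\ \rho^*+\sigma/2.$$

On the other hand, $h(x)\le\rho^*$ gives $h\le\rho^*+\sigma$ on $B$, and hence $h\le\rho^*+\sigma\mathbf 1_S$ on $B$. So $S$ fills at least half of $B\subset B(x,2\delta)$. By Fubini's theorem,

$$\frac{\delta^d}{2}\,\mu(E)\le\int_{\mathbb R^d}\mu(S\cap B(x,2\delta))\,d\mu(x)=(2\delta)^d\mu(S).$$

Therefore $\operatorname{err}(D)\le(2+2^{d+1})\mu(S)\le2^{d+2}\mu(S)$. □

With $s_n=\varepsilon_n+\eta_n$, the next result contains Theorem 4.1 of SS. Its sample size condition is weaker, since $s_n$ takes the place of $\varepsilon_n$.

**Theorem 4.2 (Consistency).** *Let $(s_n)$ and $(\delta_n)$ be positive sequences tending to zero with $\omega(2\delta_n)\le s_n$ and $n\delta_n^ds_n^2/|\log\delta_n|\to\infty$. Then Algorithm 1 with these parameters satisfies, for every $\epsilon>0$,*

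$$P^n(\operatorname{err}(D)\le\epsilon)\to1.$$

*Proof.* For large $n$, apply Theorem 4.1 with $\sigma=s=s_n$. The probability (3) tends to $1$. Also $\mu(\{\rho^*<h\le\rho^*+6s_n\})\to0$, because the sets $\{\rho^*<h\le\rho^*+u\}\subset X$ decrease to the empty set as $u\downarrow0$. □

For the rates we use the parameter choice of SS and, as they do, the flatness condition of Polonik (1995).

**Theorem 4.3 (Rates).** *Suppose that $|h(x)-h(x')|\le C_h\|x-x'\|^\alpha$ on $X$ for some $\alpha\in(0,1]$, and that there are $c\ge0$ and $\theta>0$ with*

$$\mu(\{|h-\rho^*|\le u\})\le cu^\theta\qquad\text{for all }u>0. \tag{5}$$

*For $a>0$, $\tau\ge1$, and $n\ge3$, put*

$$\delta_n:=\Big(\frac{\log n}{n}\Big)^{\frac1{2\alpha+d}},\qquad \varepsilon_n:=\eta_n:=a\sqrt\tau\,\delta_n^\alpha\log\log n.$$

*Let $C':=\sqrt{C(3+\log C)}$, with $C$ from Lemma 3.1, and let $\kappa\in(0,1]$. Assume that $16\varepsilon_n\le\rho^{**}-\rho^*$ and*

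$$\kappa a\log\log n\ge\max\{C',\,2^\alpha C_h\tau^{-1/2}\}. \tag{6}$$

*Then, with probability at least $1-e^{-\tau}$, Algorithm 1 with $\delta=\delta_n$ and $s=\varepsilon_n+\eta_n$ satisfies*

$$\operatorname{err}(D)\le(6+3\kappa)^\theta c\,\varepsilon_n^\theta.$$

Up to logarithmic factors, this is the rate $n^{-\alpha\theta/(2\alpha+d)}$. For $\kappa=1$, the hypotheses are those of Theorem 4.2 of SS, without their condition $n\delta_n^d\ge\max\{\tau,|\log\delta_n|\}$ and with our $C'$ in the role of their unspecified constant. The resulting factor $9^\theta$ is at most their $6\cdot2^\theta$ for $\theta\le1.19$.

More generally, for any $\theta<\log_3 6\approx1.63$ we can fix $\kappa$ with $(6+3\kappa)^\theta\le6\cdot2^\theta$. Their statement then holds as printed once $C'$ is enlarged to $\kappa^{-1}\max\{C',2^\alpha C_h\}$, which is still independent of $a$, $\tau$, and $n$.

*Proof.* Put $\sigma:=\kappa\varepsilon_n\le s/2$. From (6) and $n\delta_n^{2\alpha+d}=\log n$ we get

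$$\sigma\ge C_h(2\delta_n)^\alpha\ge\omega(2\delta_n)\qquad\text{and}\qquad n\delta_n^d\sigma^2\ge C(3+\log C)\,\tau\log n.$$

Theorem 4.1 and (5) give $\operatorname{err}(D)\le c(3s+3\sigma)^\theta=(6+3\kappa)^\theta c\,\varepsilon_n^\theta$. Since $\delta_n^{-d}\le n$, $\tau\ge1$, and $\log n\ge1$, the failure probability is at most

$$Cn^2\exp\big(-(3+\log C)\,\tau\log n\big)\le e^{-\tau}.\qquad\square$$

The first example shows that the factor $6\cdot2^\theta$ cannot be kept for larger $\theta$. In SS it comes from bounding $\mu(\{\rho^*<h\le\rho+\varepsilon+\eta\})$ by $c(\varepsilon+\eta)^\theta$ for $\rho>\rho^*$, which omits the contribution of $\rho-\rho^*$.

**Example 4.4 (The constant).** Let $\theta>\log_3 6$, $\alpha:=1/\theta$, and $X:=[-2,2]$. On $X$ put

$$h(x):=b\,\operatorname{dist}(x,\{-2,0,2\})^\alpha,$$

where $b$ normalizes $h$. This density is $\alpha$-Hölder, and $P$ can be clustered between $\rho^*=0$ and $\rho^{**}=b/2$. Condition (5) holds with $c=2b^{-\theta}$, with equality for $u\le b$. Fix $a$, $\tau$, and a $\kappa\in(0,1]$ with $(6-2\kappa)^\theta>6\cdot2^\theta$. Take the parameters of Theorem 4.3 and let $n\to\infty$.

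Cut $X$ into intervals with lengths in $[\delta_n/2,\delta_n]$. Each has probability at least a constant times $\delta_n^{1+\alpha}$, and $n\delta_n^{1+\alpha}=\delta_n^{-\alpha}\log n$. So, with probability tending to $1$, every interval contains a sample, and hence $L_0=X$. The event of Lemma 3.1 for $\sigma=\kappa\varepsilon_n$ also has probability tending to $1$.

On these two events, $L_0$ has exactly one surviving component, so $\rho_D\ge s$. By Lemma 3.2, the returned sets lie in $L_{3s}\subset\{h>(6-2\kappa)\varepsilon_n\}$. Consequently,

$$\operatorname{err}(D)\ge\mu(\{0<h\le(6-2\kappa)\varepsilon_n\})=(6-2\kappa)^\theta c\,\varepsilon_n^\theta>6\cdot2^\theta c\,\varepsilon_n^\theta.$$

Yet all hypotheses of Theorem 4.2 of SS hold for large $n$, whatever the value of $C'$. As $\kappa$ can be arbitrarily small, the number $6$ in our factor $(6+3\kappa)^\theta$ cannot be lowered either.

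The second example shows that continuity of $h$ relative to $X$ alone would not suffice for either main result.

**Example 4.5 (The boundary).** In $\mathbb R^2$ with the supremum norm, let $X:=\{(u,v):|u|\le1,\ |v|\le u^4\}$. On $X$ put $h(u,v):=b(1+|u-1/2|)$, where $b$ normalizes $h$. Then $h$ is Lipschitz on $X$, and $P$ can be clustered between $b$ and $5b/4$. One of the clusters is $X\cap\{u<1/2\}$.

Take the parameters of Theorem 4.3 with $\alpha=1$. Then $nP(B(0,\delta_n))=O(n\delta_n^5)\to0$. So, with probability tending to $1$, no $L_\rho$ contains the origin, and each returned set lies in $\{u<0\}$ or in $\{u>0\}$. The cluster above has positive measure on both sides, so the error stays bounded away from zero.

## References

Balakrishnan, S., Narayanan, S., Rinaldo, A., Singh, A., and Wasserman, L. (2013). Cluster trees on manifolds. In *Advances in Neural Information Processing Systems 26*.

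Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Eldridge, J., Belkin, M., and Wang, Y. (2015). Beyond Hartigan consistency: Merge distortion metric for hierarchical clustering. In *Conference on Learning Theory*. arXiv:1506.06422.

Ester, M., Kriegel, H.-P., Sander, J., and Xu, X. (1996). A density-based algorithm for discovering clusters in large spatial databases with noise. In *International Conference on Knowledge Discovery and Data Mining*, pages 226–231.

Giné, E. and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 38:907–921.

Hartigan, J. A. (1975). *Clustering Algorithms*. Wiley, New York.

Jiang, H. (2017). Density level set estimation on manifolds with DBSCAN. In *International Conference on Machine Learning*. arXiv:1703.03503.

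Kpotufe, S. and von Luxburg, U. (2011). Pruning nearest neighbor cluster trees. In *International Conference on Machine Learning*, pages 225–232.

Polonik, W. (1995). Measuring mass concentrations and estimating density contour clusters: an excess mass approach. *Ann. Statist.*, 23:855–881.

Sriperumbudur, B. K. and Steinwart, I. (2012). Consistency and rates for clustering with DBSCAN. In *International Conference on Artificial Intelligence and Statistics*, PMLR 22:1090–1098.

Steinwart, I. (2011). Adaptive density level set clustering. In *Conference on Learning Theory*.

Steinwart, I. (2015). Fully adaptive density-based clustering. *Ann. Statist.*, 43:2132–2167.

Steinwart, I., Sriperumbudur, B. K., and Thomann, P. (2023). Adaptive clustering using kernel density estimators. *J. Mach. Learn. Res.*, 24(275):1–56.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

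Wang, D., Lu, X., and Rinaldo, A. (2019). DBSCAN: Optimal rates for density-based cluster estimation. *J. Mach. Learn. Res.*, 20:1–50.
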